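# Causal Inference with Binary and Missing Covariates: A Sharp Threshold for the Number of Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent confounders are often recorded only through binary covariates with missing entries. Kallus, Mao and Udell recover such confounders by matrix factorization, and their guarantee for $r$ confounders needs more than $r^6$ observed covariates per subject. We determine how many covariates are needed in the logistic factor model with random loadings. There is an explicit threshold $\delta_*$ for the number of covariates per confounder. Above it, polynomially many subjects give any fixed accuracy for the average treatment effect, even if each subject reveals only a polynomially small fraction of the covariates. Below it, under the same missingness, every estimator has error bounded away from zero at every polynomial sample size. For moderate loadings the threshold is exactly one. For strong loadings it is larger than one, and it diverges with their strength.

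## 1 Introduction

Many observational studies measure their confounders through yes-or-no items. A patient's state of health affects both treatment and survival, but the investigator sees only a partly completed list of diagnoses. Adjusting for the list leaves some confounding in place.

Kallus, Mao and Udell [1] address this problem by fitting a low rank exponential family model to the covariates and adjusting for the estimated factors. With $N$ subjects and $r$ confounders, their error bound for the average treatment effect (ATE) vanishes when each subject has many more than $r^5(r\vee\log N)\log N$ observed covariates. A sharper analysis could lower the exponent. But any argument that recovers each subject's confounders needs an unbounded number of binary observations per confounder.

Giving up recovery does not obviously help. A vector of $p$ binary covariates takes finitely many values, so infinitely many perturbations of the confounder distribution leave its law unchanged. Indeed, when each confounder has its own $d$ covariates, the ATE is not identified for any $d$ (Section 4).

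We show that the situation changes when the covariates mix many confounders. Let $p/r\to\delta$ and let the loadings point in random directions. We find a constant $\delta_*$ with the following properties.

- If $\delta>\delta_*$, the confounders have estimates that are noisy but nearly *unbiased*. Averaging over subjects removes the noise and yields the ATE.
- If $\delta<\delta_*$, a fixed share of the variance of the confounders is invisible in the covariates. Under sparse observation, a treatment rule can hide confounding in that share.

When the natural parameters have variance at most $2$, we prove that $\delta_*=1$. In that case $(1+\epsilon)r$ binary covariates suffice and $(1-\epsilon)r$ do not.

**Related work.** Feng [2] and Abadie et al. [3] obtain inference in latent factor models when the latent structure can be estimated consistently. Deaner [4] allows many confounders but uses linear measurement equations. Identification from proxies [5, 6, 7] rests on rank or completeness conditions, which fail for binary proxies of continuous confounders. Ghassami et al. [8] give bounds without completeness. The closest idea is the approximate functional differencing of Dhaene and Weidner [9], who construct nearly unbiased moments in discrete panel models with a latent variable of fixed dimension. Sur and Candès [10] correct the aggregate bias of logistic regression in the proportional regime, whereas we need the bias to be small conditionally on the design. We know of no earlier threshold for this conditional bias, or for the ATE with a bounded number of binary proxies per confounder.

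Our proofs borrow several ideas. The upper bound combines approximate message passing [11, 12] with Gaussian deconvolution of polynomials [15]. The induction in Lemma 4 follows the optimality theory of first order methods [13, 14]. That theory limits a class of algorithms, while our lower bound holds for all estimators. Lemma 6 is a version of the familiar principle that random restrictions suppress high degree terms; see, for example, [16].

**Notation.** We write $\sigma$ for the sigmoid, $Z$ for a standard normal variable and $H_k$ for the monic Hermite polynomials. The Euclidean and spectral norms are $\|\cdot\|$. For a function of the confounders, $\|\cdot\|_q$ is the $L^q$ norm with the loadings held fixed. Constants $C$ may change from line to line and never depend on $r$.

## 2 Causal inference with binary covariates

### 2.1 Problem formulation

Fix $s>0$, $\delta>0$ and $\nu\ge0$, and let $r\to\infty$ with $p/r\to\delta$. Given the loadings, the $N$ subjects are independent copies of the following model.

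**Assumption 1 (Confounders and loadings).** The confounder vector is $U\sim\mathcal N(0,I_r)$. The loading matrix is $V=sA$, where the rows $a_1,\dots,a_p$ of $A$ are independent and uniform on the unit sphere of $\mathbb R^r$.

**Assumption 2 (Binary covariates, missing completely at random).** Given $U$, the covariates $X_j\in\{\pm1\}$ are independent of one another and of $(T,Y)$, with $\mathbb P(X_j=x\mid U)=\sigma(xs\,a_j^\top U)$. Each is observed independently with probability $\rho=p^{-\nu}$. We set $\tilde X_j=X_j$ if it is observed and $\tilde X_j=0$ otherwise.

**Assumption 3 (Linear outcome).** The conditional law of the treatment $T\in\{0,1\}$ and the outcome $Y$ given $U$ lies in the class $\mathcal P$ defined by
$$\mathbb E[Y\mid U,T]=\mu+\tau T+\alpha^\top U,\qquad \tfrac14\le \mathbb P(T=1\mid U)\le\tfrac34,\qquad \mathbb EY^2\le1 .$$

Under unconfoundedness given $U$, the coefficient $\tau$ is the ATE. We study the minimax risk
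$$\mathcal R(N)=\inf_{\hat\tau}\ \mathbb E_A\sup_{\mathcal P}\ \mathbb E|\hat\tau-\tau| .$$
The estimator sees $N$ copies of $(\tilde X,T,Y)$ and knows $r,s,\rho$. We write $\mathcal R^{\rm or}(N)\le\mathcal R(N)$ for the risk when it also knows $A$. The supremum is inside the expectation, so treatment and outcome may depend on the loadings.

This is the Bernoulli model of [1], with random loadings as in its simulations and three changes.

- We include an intercept, since otherwise $\tau=\mathbb EY/\mathbb ET$ and no covariates are needed.
- We require the regression error only to be conditionally centered with finite variance. The lower bound uses this freedom.
- We hold the variance $s^2$ of the natural parameters fixed. In [1] it is of order $r$.

### 2.2 Measurement noise and bias

Put
$$g(z)=\tanh(sz/2),\qquad z_j=a_j^\top U,\qquad t_j=\mathbb E[X_j\mid U]=g(z_j).$$
The conditional mean of any function of $X$ is a multilinear polynomial in $t$. Let $\mathcal M_m$ be the span of the products $t_S=\prod_{j\in S}t_j$ with $|S|\le m$, and let $\Pi_m$ be the $L^2$ projection onto it. Every member of $\mathcal M_m$ can be estimated without bias, because
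$$\mathbb E\Big[\rho^{-|S|}\prod_{j\in S}\tilde X_j\ \Big|\ U\Big]=t_S .$$
For $p\ge r$ the vector $t$ determines $U$. However, inverting $g$ requires powers of each $t_j$, and multilinear polynomials do not contain them. The following quantities measure the resulting loss.

**Definition 1.** For $v\in(0,1]$, let $z=\omega+\zeta$ with independent $\omega\sim\mathcal N(0,1-v)$ and $\zeta\sim\mathcal N(0,v)$. Define
$$\kappa(v)=\mathbb E\big[\operatorname{Corr}^2(z,g(z)\mid\omega)\big],\qquad \delta_*=\sup_{0<v<1}\frac{1-v}{\kappa(v)},$$
$$v_*=\sup\{v\in(0,1]:\ 1-v\ge\delta\kappa(v)\},\qquad\text{with }\sup\emptyset=0 .$$

Thus $v_*=0$ when $\delta>\delta_*$, and $0<v_*<1$ when $\delta<\delta_*$.

**Theorem 1.** (a) Let $\mathrm{bias}_r^2(B)$ be the infimum of $r^{-1}\mathbb E\|\mathbb E[\check U\mid U,A]-U\|^2$ over all $\check U=\check U(X,A)$ with $\mathbb E\|\check U\|^2\le Br$. Then
$$\liminf_r \mathrm{bias}_r^2(B)\ge v_*\ \text{ for every }B,\qquad \lim_{B\to\infty}\limsup_r \mathrm{bias}_r^2(B)=v_* .$$
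(b) Let $\beta_m(A)=\sup_{\|\alpha\|=1}\|(I-\Pi_m)\alpha^\top U\|_2$. If $\delta>\delta_*$, then $\lim_{m\to\infty}\limsup_r\mathbb E\beta_m(A)=0$.

The estimation error itself stays large. The Fisher information of $\tilde X$ about $U$ has trace at most $\rho ps^2/4$. By the van Trees inequality, every estimate of $U$ from $(\tilde X,A)$ has mean squared error at least $r/(1+\rho ps^2/4r)$. For $\nu>0$ this is asymptotically the error of the estimate $0$.

### 2.3 Multilinear preprocessing

Let $\gamma_k=\mathbb E[g(Z)H_k(Z)]$ and $\phi(x)=\sum_k\gamma_k^2x^k/k!$, so that $\mathbb E[X_jX_l\mid A]=\phi(a_j^\top a_l)$ for $j\ne l$. Split the subjects into two halves.

1. On the first half, average $\rho^{-2}\tilde X_j\tilde X_l$, clip to the range of $\phi$ on $[-1,1]$, and apply $\phi^{-1}$. With a unit diagonal, this gives an estimate $\hat G$ of $AA^\top$. Let $\hat A\hat A^\top$, with $\hat A\in\mathbb R^{p\times r}$, be the positive semidefinite matrix of rank at most $r$ nearest to $\hat G$ in Frobenius norm.
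2. With $\hat t=g(\hat AU)$ and $U\sim\mathcal N(0,I_r)$, choose vectors $\hat c_S\in\mathbb R^r$ to minimize
$$\mathbb E\Big\|U-\sum_{|S|\le m}c_S\hat t_S\Big\|^2+\lambda\sum_S\|c_S\|^2 .$$
3. On the second half, set $\check U_i=\sum_S\hat c_S\rho^{-|S|}\prod_{j\in S}\tilde X_{ij}$. Let $\hat\theta_T$ and $\hat\theta_Y$ be the averages of $T_i\check U_i$ and $Y_i\check U_i$. Report
$$\hat\tau=\frac{\widehat{\operatorname{Cov}}(T,Y)-\hat\theta_T^\top\hat\theta_Y}{\widehat{\operatorname{Var}}(T)-\|\hat\theta_T\|^2},\quad\text{clipped to }[-3,3]. \tag{1}$$

## 3 Theoretical guarantee and lower bound

The threshold for unbiased estimation is also the threshold for causal inference. All proofs are in Appendix A.

**Theorem 2.** Suppose Assumptions 1–3 hold.

(a) If $\delta>\delta_*$, then for every $\epsilon>0$ there is $K$ such that
$$\limsup_r\mathcal R(p^K)\le\epsilon .$$
The estimator (1) attains this bound for suitable $m$ and $\lambda$.

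(b) If $\delta<\delta_*$ and $\nu>0$, then for every $K$,
$$\liminf_r\mathcal R^{\rm or}(p^K)\ge c_0\sqrt{v_*}>0,$$
where $c_0$ is a universal constant. If $\delta<1$, this also holds for $\nu=0$.

The threshold does not depend on $\nu>0$. It counts the distinct covariates in the study, and missingness affects only the required sample size. For example, part (a) applies with $\nu=1$, where a subject reveals one covariate on average.

Part (b) has most content when $1<\delta<\delta_*$. The loading matrix is then known and well conditioned, and the covariate means determine the confounders exactly. Even so, no estimator succeeds, whatever its running time.

## 4 Examples

### 4.1 Moderate and strong loadings

**Proposition 1.** The threshold is finite for every $s$. It equals $1$ for $s\le\sqrt2$, exceeds $1$ for $s\ge3$, and tends to infinity as $s\to\infty$.

For $s\le\sqrt2$, Theorem 2 is therefore sharp at one covariate per confounder for every $\nu\ge0$, including complete data.

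When $\delta_*>1$ the transition is discontinuous. The ratio $(1-v)/\kappa(v)$ tends to $1$ as $v\to0$, so it attains its supremum at some $v_0>0$. Hence the lower bound is at least $c_0\sqrt{v_0}$ for every $\delta<\delta_*$.

### 4.2 Covariates that measure one confounder each

**Proposition 2.** Suppose instead that each $a_j$ is a coordinate vector and that each coordinate is used $d$ times. There are two laws in $\mathcal P$ that give the same law of $(X,T,Y)$ and whose ATEs differ by a constant $c(d,s)>0$ independent of $r$.

These loadings have equal row norms and condition number one, which is the best case for the conditioning and incoherence requirements of [1]. Those requirements therefore cannot replace the random directions in Assumption 1.

## 5 Conclusion

With random loadings, a bounded number of binary covariates per confounder is enough to estimate the ATE, although the confounders cannot be recovered. Under polynomially sparse observation, the exact number is $\delta_*$.

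Two questions remain open. First, the exponent $K$ in Theorem 2(a) depends on the accuracy, and we have not optimized it. Second, for complete data and $1<\delta<\delta_*$ we prove the obstruction in Theorem 1(a), but no lower bound on the ATE risk.

## A Proofs

We realize $A$ by normalizing the rows of a matrix $\bar A$ with independent $\mathcal N(0,1/r)$ entries. Standard estimates [19] give three facts: $\|A-\bar A\|\to0$ in probability, $\|A\|$ has bounded moments of all orders, and $\|A\|\le C_0:=2+\sqrt\delta$ with probability tending to one.

### A.1 Proof of Theorem 1

The proof uses Lemmas 3 and 4, which follow it.

*Proof of part (a).* Take $u,u'$ and $b=v/(1-v)$ from Lemma 3(a), and let $\check U=u/(1+b)$. The vectors $u,u'$ are independent copies given $(U,A)$. Hence the normalized squared bias is
$$\frac1r\,\mathbb E\Big\langle \frac u{1+b}-U,\ \frac{u'}{1+b}-U\Big\rangle\longrightarrow\frac{b^2+b}{(1+b)^2}=v\le v_*+\epsilon .$$
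Since $\mathbb E\|\check U\|^2=O(r)$, the upper bound follows.

For the lower bound, assume $v_*>0$ and take $R$ from Lemma 4. Then
$$r^{-1}\mathbb E\|\mathbb E[R\mid X,A]\|^2=r^{-1}\mathbb E\langle R,U'-F(U')\rangle\le2\sqrt\epsilon+o(1).$$
Both $r^{-1}\mathbb E\langle R,U\rangle$ and $r^{-1}\mathbb E\|R\|^2$ tend to $v\in[v_*,v_*+\epsilon]$. As $R$ is a function of $(U,A)$, every competing $\check U$ satisfies
$$r^{-1}\mathbb E\langle R,\ U-\mathbb E[\check U\mid U,A]\rangle\ge v-\sqrt{2B}\,\epsilon^{1/4}-o(1).$$
Apply Cauchy–Schwarz and let $\epsilon\to0$. ∎

*Proof of part (b).* **Random directions.** Let $a$ be an independent uniform unit vector. We first show that, for every $\varphi$ with $\mathbb E\varphi(Z)^2<\infty$,
$$\lim_{m\to\infty}\limsup_r\ \mathbb E\|(I-\Pi_m)\varphi(a^\top U)\|_2^2=0. \tag{2}$$
It suffices to treat $\varphi=H_k$. By Lemma 3(a), the vector $(a^\top U,a^\top u,a^\top u')$ converges with all moments to a Gaussian vector. Its variances are $1,1+\Sigma,1+\Sigma$. The first coordinate has covariance $1$ with each of the others, and those two have covariance $1+b$.

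Let $W=(1+\Sigma)^{k/2}H_k(a^\top u/\sqrt{1+\Sigma})$, and define $W'$ from $u'$ in the same way. Since $W$ has bounded degree in $X$, its mean $h$ given $(U,A,a)$ lies in $\mathcal M_m$ for a fixed $m$. Moreover,
$$\mathbb E\|h-H_k(a^\top U)\|_2^2=\mathbb E\big[(W-H_k(a^\top U))(W'-H_k(a^\top U))\big]\to k!\,\big((1+b)^k-1\big).$$
Since $v_*=0$, we can make $b$ arbitrarily small. This proves (2).

**All directions.** Write $\delta=\delta_1+\delta_2$ with $\delta_1>\delta_*$ and $\delta_2>0$. Let $\Pi$ be the projection $\Pi_m$ formed from the first $\lfloor\delta_1r\rfloor$ covariates, and reserve the other $n\sim\delta_2r$. Put $\tilde g(z)=g(z)-\gamma_1z$, and define
$$\Gamma=\mathbb E[(U-\Pi U)(U-\Pi U)^\top\mid A],\qquad e_j=(I-\Pi)\tilde g(z_j)\ \text{ for reserved }j .$$

Fix a small $\eta>0$. By (2), we can choose $m$ so that $\mathbb E\operatorname{tr}\Gamma\le\eta^3r$ and $\mathbb E\|e_j\|_2^2\le\eta^3$ for large $r$. By Markov's inequality, both of the following hold with probability at least $1-2\eta$:

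- The span $L$ of the eigenvectors of $\Gamma$ with eigenvalue above $\eta$ has dimension at most $\eta r$.
- The set $\mathcal J=\{j:\|e_j\|_2^2\le\eta\}$ omits at most $\eta n$ reserved indices.

Let $\mathcal C$ be the second moment operator of the random element $\tilde g(a^\top\cdot)$ of $L^2$. The Hermite expansion of $\tilde g$ starts at degree three. So for $j\ne l$, given the first group,
$$\mathbb E\langle e_j,e_l\rangle^2=\|(I-\Pi)\mathcal C(I-\Pi)\|_{HS}^2\le\|\mathcal C\|_{HS}^2\le\mathbb E(a_j^\top a_l)^6\le15r^{-3}.$$
The off-diagonal part of the Gram matrix of the $e_j$ therefore tends to zero in Frobenius norm. Outside an event of vanishing probability,
$$\Big\|\sum_{j\in\mathcal J}x_je_j\Big\|_2^2\le2\eta\|x\|^2\quad\text{for all }x .$$

The space $L$ is independent of the reserved rows. Restrict a fixed set of at least $n/2$ reserved rows of $\bar A$ to $L$. By [19, Corollary 5.35], its smallest singular value is at least $(\sqrt{n/2}-\sqrt{\eta r}-\sqrt n/4)/\sqrt r$, except with probability $2e^{-n/32}$. For small $\eta$ we can take a union bound over all sets that omit at most $\eta n$ rows. Thus the rows of $A$ in $\mathcal J$, restricted to $L$, have smallest singular value at least $\sqrt{\delta_2}/4$ with high probability.

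For a unit vector $\alpha\in L$, we can now write $\alpha=\sum_{\mathcal J}x_ja_j+\alpha'$ with $\alpha'\perp L$ and $\|x\|,\|\alpha'\|\le C$. Here $C$ does not depend on $\eta$. Then
$$\alpha^\top U=\gamma_1^{-1}\sum_{\mathcal J}x_jt_j-\gamma_1^{-1}\sum_{\mathcal J}x_j\tilde g(z_j)+\alpha'^\top U .$$
The first term lies in $\mathcal M_m$, and the other two are within $C\sqrt\eta$ of it. For unit $\alpha\perp L$ the distance is at most $\sqrt\eta$. Since $\beta_m\le1$ always, $\limsup_r\mathbb E\beta_m\le C\sqrt\eta$. ∎

Set $J(v)=\kappa(v)/v$ and $\Psi(v)=1/(1+\delta J(v))$.

**Lemma 1.** Let $z=\omega+\zeta$ be as in Definition 1. If $P,Q$ are square integrable and $\zeta$ is independent of $(\omega,P,Q)$, then
$$\big(\mathbb E[Qg'(z)]\big)^2\le J(v)\,\mathbb E\big(P+Qg(z)\big)^2. \tag{3}$$
The constant $J(v)$ is approached by polynomial functions $P,Q$ of $\omega$, and also by bounded Lipschitz ones. The map $\Psi$ is continuous and nondecreasing, and its iterates from $1$ decrease to $v_*$. If $v_*>0$, then $\Psi(v_*)=v_*$.

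*Proof.* Stein's identity gives
$$J(v)=\mathbb E\frac{(\mathbb E[g'(z)\mid\omega])^2}{\operatorname{Var}(g(z)\mid\omega)} .$$
Since $\mathbb E(P+Qg)^2\ge\mathbb E[Q^2\operatorname{Var}(g\mid\omega)]$, Cauchy–Schwarz gives (3). Equality is approached as $M\to\infty$ by
$$Q=\frac{\mathbb E[g'\mid\omega]}{\operatorname{Var}(g\mid\omega)}1\{|\omega|\le M\},\qquad P=-Q\,\mathbb E[g\mid\omega].$$
Both sides of (3) are continuous in $(P,Q)\in L^2$, so any dense class of functions suffices.

For $v<v'$, write $z=\omega'+\zeta'+\zeta$ with independent terms of variances $1-v'$, $v'-v$ and $v$. Applying (3) to functions of $\omega'$ gives $J(v')\le J(v)$. Continuity follows by dominated convergence. The remaining claims hold because $\Psi(v)\ge v$ is equivalent to $1-v\ge\delta\kappa(v)$. ∎

We next state the form of state evolution that we use. A *program* starts from independent standard Gaussian vectors in $\mathbb R^r$ and $\mathbb R^p$. It applies a fixed finite sequence of polynomially bounded coordinatewise maps and multiplications by the matrix or its transpose.

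**State evolution** ([17, Theorem 2.10, Remark 2.12 and Appendix F], extending [11]). *Attach a scalar random variable $\mathsf x$ to each vector $x$ of a program with matrix $\bar A$. Initial vectors receive independent standard normals, and coordinatewise maps act on the scalars. Products receive*
$$\bar Au:\ \ \mathsf w_u+\sum_f\mathbb E\Big[\frac{\partial\mathsf u}{\partial\mathsf n_f}\Big]\mathsf f,\qquad\quad \bar A^\top f:\ \ \mathsf n_f+\delta\sum_u\mathbb E\Big[\frac{\partial\mathsf f}{\partial\mathsf w_u}\Big]\mathsf u. \tag{4}$$
*The sums run over earlier multiplications, and expected derivatives of nonsmooth maps are defined by Stein's identity. The families $(\mathsf w_u)$ and $(\mathsf n_f)$ are centered Gaussian and are independent of each other and of the initial variables. Their covariances are $\mathbb E\mathsf w_u\mathsf w_{u'}=\mathbb E\mathsf{uu}'$ and $\mathbb E\mathsf n_f\mathsf n_{f'}=\delta\,\mathbb E\mathsf{ff}'$. Then coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations.*

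Our programs start from $U$ and form $z=AU$, so that $\mathsf z=\mathsf w_U$. They generate covariates as $X=\operatorname{sign}(g(z)-\xi)$, where $\xi$ is an initial vector transformed to be uniform on $[-1,1]^p$.

Call a program *Lipschitz* if all its other maps are Lipschitz. Call it *polynomial* if, after generating covariate vectors, it uses only these as inputs, with polynomial maps on $\mathbb R^p$ and linear maps on $\mathbb R^r$.

**Lemma 2.** Run a Lipschitz or polynomial program with $A$ in place of $\bar A$. For any two of its vectors in $\mathbb R^r$, we have $r^{-1}\langle u,u'\rangle\to\mathbb E\mathsf{uu}'$ in every $L^q$.

*Proof.* Run both versions on the same inputs. Their covariate vectors differ in $o_P(p)$ coordinates. In a Lipschitz program, induction shows that corresponding vectors differ by $o_P(\sqrt r)$ in norm. The moments of $\|u\|^2/r$ are bounded because those of $\|A\|$ are.

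For a polynomial program the same induction works by Hölder's inequality, once we know that the coordinates of its vectors in $\mathbb R^p$ have bounded moments in both versions.

To show this, use rotation invariance to take $U$ along the first axis. The covariates then depend on the matrix only through its first column. After the covariates are generated, the vectors in $\mathbb R^p$ involve the matrix only through $AA^\top$. So a power of a coordinate is a finite combination of sums over labelings of rooted bipartite trees. Such a tree has $n$ column vertices of degree two and $n$ row vertices besides the root. Each term is a product of signs and $2n$ matrix entries, so its expectation is $O(r^{-n})$. By sign symmetry, this expectation vanishes unless each entry outside the first column occurs an even number of times.

Suppose $k$ column vertices have label $1$, and delete them. In a nonvanishing term, the labeled image of the remaining forest has at most $k+1$ components and at most $n-k$ distinct edges. It therefore has at most $n+1$ vertices, one of which is the root. There are $O(r^n)$ such labelings, so the moment is bounded. ∎

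**Lemma 3.** For every $\epsilon>0$, each of the following holds for some $v\le v_*+\epsilon$ in $(0,1)$, with $b=v/(1-v)$.

(a) There is a polynomial program that, applied to conditionally independent covariate vectors $X,X'$, gives $u,u'$ with $\mathsf u=\mathsf U+\mathsf n$ and $\mathsf u'=\mathsf U+\mathsf n'$. Here $(\mathsf n,\mathsf n')$ is centered Gaussian and independent of $\mathsf U$, with common variance $\Sigma$ and covariance $b$.

(b) There is a Lipschitz program with input $U$ that gives $u$ with $\mathsf u=\mathsf U+\mathsf n$, where $\mathsf n\sim\mathcal N(0,b)$ is independent of $\mathsf U$.

*Proof.* (a) Suppose $u,u'$ have the stated form for some $v$. Subtract from $Au$ and $Au'$ the correction terms in (4), to get $w,w'$. Then $(\mathsf z,\mathsf w,\mathsf w')$ has the same law as $(\mathsf U,\mathsf u,\mathsf u')$. We may therefore write
$$\mathsf w=\mathsf z+\bar{\mathsf e}+\mathsf e,\qquad \mathsf w'=\mathsf z+\bar{\mathsf e}+\mathsf e',$$
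with independent Gaussian terms and $\operatorname{Var}\bar{\mathsf e}=b$. The variable $\omega=(\mathsf z+\bar{\mathsf e})/(1+b)$ decomposes $\mathsf z$ as in Definition 1.

Choose nearly optimal polynomials $P,Q$ in Lemma 1, scaled so that $\delta\,\mathbb E[Q(\omega)g'(\mathsf z)]=1$. Gaussian convolution is invertible on polynomials. Hence there are polynomials $\tilde P,\tilde Q$ such that $\tilde P(\mathsf w)$ and $\tilde Q(\mathsf w)$ have conditional means $P(\omega)$ and $Q(\omega)$ given $(\mathsf z,\bar{\mathsf e})$. Define
$$f=\tilde P(w)+\tilde Q(w)X,\qquad u_+=A^\top f-\delta\,\mathbb E[\partial\mathsf f/\partial\mathsf w]\,u,$$
and do the same for the second copy. By (4), $\mathsf u_+=\mathsf U+\mathsf n_f$. The new covariance is
$$b_+=\delta\,\mathbb E\mathsf{ff}'=\delta\,\mathbb E\big(P(\omega)+Q(\omega)g(\mathsf z)\big)^2,$$
which is arbitrarily close to $1/(\delta J(v))$. Thus $v_+=b_+/(1+b_+)$ is arbitrarily close to $\Psi(v)$.

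The first step is the case $v=1$, with constant $P,Q$ and no $w$. By Lemma 1, finitely many steps reach $v\le v_*+\epsilon$.

(b) Use the same iteration with $g(z)$ in place of $X$ and with bounded Lipschitz $P,Q$. Now $\Sigma=b$, so no deconvolution is needed. ∎

For the program in Lemma 3(b), write $F(U)=u/(1+b)$ and $R=U-F(U)$. Their scalars are independent centered Gaussians with variances $1-v$ and $v$. The next lemma shows that $R$ is nearly invisible in the covariates.

**Lemma 4.** Suppose $v_*>0$. Given $(X,A)$, let $U'$ be an independent draw from the posterior law of $U$.

(a) We have $v\ge v_*$. Both $|\langle R,U'\rangle|/r$ and $|\langle R,F(U')\rangle|/r$ are at most $\sqrt\epsilon+o_P(1)$.

(b) Let $\alpha$ be an independent uniform unit vector. Let $\Theta:\mathbb R^2\to\mathbb R$ be bounded and almost everywhere continuous, with $\mathbb E\Theta(x,\sqrt{v_*}Z)=0$ for every $x$. Then
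$$\lim_{\epsilon\to0}\limsup_r\ \mathbb E\Big(\mathbb E\big[\Theta(\alpha^\top F(U),\alpha^\top R)\mid X,A,\alpha\big]\Big)^2=0 .$$

*Proof.* (a) **Sampling by a program.** When $\|A\|\le C_0$, the negative log posterior has Hessian between $I$ and $MI$, where $M=1+s^2C_0^2/4$. Consider the Langevin iteration
$$x_0=0,\qquad x_{k+1}=(1-\lambda)x_k+\tfrac{\lambda s}2A^\top\big(X-g(Ax_k)\big)+\sqrt{2\lambda}\,\xi_k,$$
with fresh standard Gaussian vectors $\xi_k$. For $\lambda\le2/(1+M)$, [18, Theorem 1] bounds the Wasserstein-2 distance between the law of $x_k$ and the posterior by
$$(1-\lambda)^k\,\mathbb E[\|U\|^2\mid X,A]^{1/2}+1.65M\sqrt{\lambda r}.$$
So for any $\eta>0$, a fixed number of steps gives a vector $x$ that can be coupled with $U'$ so that $\mathbb E[\|x-U'\|^2;\|A\|\le C_0]\le\eta^2r$.

Combine the computations of $F(U)$, $x$ and $F(x)$ into one Lipschitz program.

**What the program can learn.** For each multiplication by $A^\top$, put
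$$\mathsf o_f=\mathsf n_f+\delta\,\mathbb E[\partial\mathsf f/\partial\mathsf z]\,\mathsf U .$$
Let $\mathcal O$ be the family of these variables created so far. Let $\mathcal W$ be the family of $\mathsf w_u$ with $u\ne U$ created so far. The program has two properties.

1. Each $u\ne U$ that is multiplied by $A$ has a scalar that is a function of $\mathcal O$ and the Langevin noise. So do the outputs $F(U)$, $x$ and $F(x)$.
2. Each $f$ that is multiplied by $A^\top$ has scalar $P(\mathcal W)+Q(\mathcal W)g(\mathsf z)$ or $P(\mathcal W)+Q(\mathcal W)\mathsf X$.

For the computation of $F(U)$, both hold by construction. For the other two computations, induction with (4) shows that scalars on the $\mathbb R^r$ side are functions of $\mathcal O$ and the noise, while those on the $\mathbb R^p$ side are functions of $(\mathcal W,\mathsf X)$. The latter are affine in $\mathsf X$ because $\mathsf X$ is binary.

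We claim that $\operatorname{Var}(\mathsf U\mid\mathcal O)\ge v_*$ throughout. This holds initially. If it holds before a multiplication by $A^\top$, property 1 gives
$$\operatorname{Var}(\mathsf z\mid\mathcal W)=\min_{c}\mathbb E\Big(\mathsf U-\sum_{u\neq U}c_u\mathsf u\Big)^2\ge v_* .$$
By property 2, every linear combination of the enlarged family $\mathcal O$ has the form $\delta\,\mathbb E[Qg'(\mathsf z)]\,\mathsf U+\mathsf n$. By Jensen's inequality, its independent noise satisfies $\operatorname{Var}\mathsf n\ge\delta\,\mathbb E(P+Qg(\mathsf z))^2$, for the corresponding functions $P,Q$ of $\mathcal W$. Lemma 1 bounds its signal-to-noise ratio by $\delta J(v_*)$. Since $(\mathsf U,\mathcal O)$ is jointly Gaussian, $\operatorname{Var}(\mathsf U\mid\mathcal O)\ge\Psi(v_*)=v_*$. This proves the claim.

**Conclusion.** The scalar of $F(U)$ is a function of $\mathcal O$. Hence $v\ge v_*$, and
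$$\mathbb E(\mathbb E[\mathsf R\mid\mathcal O])^2=v-\operatorname{Var}(\mathsf U\mid\mathcal O)\le\epsilon .$$
For $y\in\{x,F(x)\}$, property 1 and Lemma 2 now give $|\langle R,y\rangle|/r\le\sqrt{\epsilon/r}\,\|y\|+o_P(1)$.

When $\|A\|\le C_0$, the Lipschitz constant of $F$ is bounded independently of $r$ and $\eta$. Also $\|U'\|^2/r\to1$ and $\|F(U')\|^2/r\to1-v$. Replacing $x$ by $U'$ and letting $\eta\to0$ proves (a).

(b) The expectation equals $\mathbb E[\Theta(\omega,\zeta)\Theta(\omega',\zeta')]$, where $\omega,\zeta,\omega',\zeta'$ are the inner products of $\alpha$ with $F(U)$, $R$, $F(U')$ and $U'-F(U')$.

Every subsequential limit of this vector as $r\to\infty$ is a mixture of centered Gaussian laws. In each component, both pairs have covariance $\operatorname{diag}(1-v,v)$. By (a), also $|\mathbb E\zeta\omega'|\le\sqrt\epsilon$ and $|\mathbb E\zeta\zeta'|\le2\sqrt\epsilon$.

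In any limit of such Gaussian laws as $\epsilon\to0$, the variable $\zeta\sim\mathcal N(0,v_*)$ is independent of the other three, so the expectation is zero. Both pairs have densities, so the discontinuities of $\Theta$ are negligible. Compactness of the set of covariance matrices completes the proof. ∎

### A.2 Proof of Theorem 2

The proof uses Lemmas 5–7, which follow it.

*Proof of part (a).* Let $\theta_T=\mathbb E[TU]$ and $\theta_Y=\mathbb E[YU]$. Assumption 3 gives
$$\tau=\frac{\operatorname{Cov}(T,Y)-\theta_T^\top\theta_Y}{\operatorname{Var}T-\|\theta_T\|^2}.$$
The denominator is at least $\mathbb E\operatorname{Var}(T\mid U)\ge3/16$. Also $\|\theta_T\|,\|\theta_Y\|\le1$ and $|\tau|\le\sqrt{16/3}<3$. It therefore suffices to estimate $\theta_T$ and $\theta_Y$. Fix $m$.

Only odd powers occur in $\phi$, so $\phi'\ge\gamma_1^2>0$. For large $K$, step 1 therefore estimates $AA^\top$ to any prescribed inverse polynomial accuracy. The Powers–Størmer inequality bounds $\min_O\|\hat A-AO\|_F^2$, over orthogonal $O$, by the nuclear norm of $\hat A\hat A^\top-AA^\top$. Rotating $U$ does not change $\tau$. We may thus assume that $\|\hat A-A\|_F\le p^{-K'}$ with high probability, for any prescribed $K'$.

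For every unit $\alpha$, Lemma 5 bounds the norm of the coefficient vector of $\Pi_m\alpha^\top U$ by $p^{C_1}$, with $C_1$ depending on $m$. Take $\lambda=p^{-2C_1-1}$. Ridge regression is linear in its target, so $(\alpha^\top\hat c_S)_S$ solves the ridge problem for $\alpha^\top U$. Comparison with zero bounds its norm by $\lambda^{-1/2}$. Comparison with $\Pi_m\alpha^\top U$ gives, for large $K'$,
$$\sup_{\|\alpha\|=1}\Big\|\alpha^\top U-\sum_S\alpha^\top\hat c_S\,t_S\Big\|_2\le\beta_m(A)+o(1).$$

Since $\mathbb ET^2,\mathbb EY^2\le1$, the biases of $\hat\theta_T$ and $\hat\theta_Y$ given the first half have norm at most $\beta_m(A)+o(1)$. The norms $\|\check U_i\|$ are bounded by a power of $p$ that does not depend on $K$, so the variances vanish for large $K$. These bounds are uniform over $\mathcal P$. The risk is therefore at most $C\,\mathbb E\beta_m(A)+o(1)$ with $C$ universal, and Theorem 1(b) applies. ∎

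*Proof of part (b).* The case $\delta<1$ is treated in A.3. Let $\nu>0$, and fix $m$ with $\nu(m+1)>2K+1$.

Take $F$ and $\alpha$ as in Lemma 4, with $\epsilon$ to be chosen. Write
$$\ell=\alpha^\top U,\qquad\omega=\alpha^\top F(U),\qquad\zeta=\ell-\omega,\qquad n=\lfloor\omega\rfloor .$$
Let $\chi(x)=\operatorname{sign}(x)1\{|x|\le1\}$ and $c=\mathbb E[\sqrt{v_*}Z\,\chi(\sqrt{v_*}Z)]\ge0.3\sqrt{v_*}$. Define functions $D_y$ of $U$, for $y\in\mathbb Z$, by
$$D_{n+1}=\chi(\zeta)(\ell-n)-c,\qquad D_n=\chi(\zeta)-D_{n+1},\qquad D_y=0\ \text{ otherwise}.$$
Then $\sum_y(y-\ell)D_y=-c$ and $\sum_y|D_y|\le7$. The conditions on $D$ in Lemma 7 hold with $B=7\,\mathbb E[(1+|\omega|)^2\mid A,\alpha]$, and $\mathbb EB\le28+o(1)$.

Each $D_y$, as a function of $(\omega,\zeta)$, satisfies the hypotheses of Lemma 4(b). It vanishes unless $|\omega|\ge|y|-1$. By Lemma 2, $\limsup_r\mathbb E\omega^{12}$ is bounded uniformly in $\epsilon$. So for large $r$ we have $\mathbb ED_y^2\le C(1+|y|)^{-12}$ for all $y$, with $C$ universal. Lemma 5(d) and dominated convergence now give
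$$\lim_{\epsilon\to0}\limsup_r\ \mathbb E\Big[1_{\mathcal E}\sum_y(1+|y|)^4\|\Pi_mD_y\|_2\Big]=0 .$$

The constant $\Lambda$ in Lemma 5(c) does not depend on $\epsilon$. We can thus choose $\epsilon$ so that the quantity $\Delta$ of Lemma 7 satisfies $\mathbb E[1_{\mathcal E}\Delta]\le1$ for large $r$. With probability at least $1/2$ over $(A,\alpha)$, the event $\mathcal E$ then holds and $B+\Delta\le100$.

On that event, Lemma 7 supplies two laws in $\mathcal P$ whose ATEs $\tau_\pm$ differ by at least a universal multiple of $\sqrt{v_*}$. By Lemmas 6 and 7, the total variation distance between their samples is at most $Cp^K(p\rho^{m+1})^{1/2}\to0$. Le Cam's two-point bound shows that the maximal risk of any estimator is at least $(1-o(1))|\tau_+-\tau_-|/2$. Averaging over $(A,\alpha)$ finishes the proof. ∎

Let $\mathcal E$ be the event that $\|A\|\le C_0$ and that all pairwise inner products among $a_1,\dots,a_p,\alpha$ are at most $p^{-1/3}$ in absolute value. Its probability tends to one.

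For a multilinear polynomial $h$ in $t$, let $\partial_Sh$ be its derivative in the variables $(t_j)_{j\in S}$. Define
$$[h]^2=\sum_S(\mathbb E\,\partial_Sh)^2 .$$
In Lemmas 5–7, $A$ and $\alpha$ are fixed and $\ell=\alpha^\top U$.

**Lemma 5.** Fix $m$. On $\mathcal E$, for large $r$, the following hold for all $h,h'\in\mathcal M_m$. The constants depend only on $m,s,\delta$ and $q$.

(a) For $q\ge2$, $\|h\|_q\le C[h]$. The monomial coefficients of $h$ are at most $p^C[h]$ in absolute value.

(b) $[h]+[h']\le C\|h+\ell h'\|_2$.

(c) For a constant $\Lambda$,
$$\|h\|_2+\|h'\|_2\le\Lambda\,\mathbb E\frac{|h+\ell h'|}{1+|\ell|}. \tag{5}$$

(d) Every square integrable function $D$ of $U$ satisfies $\|\Pi_mD\|_2^2\le C\,\mathbb E(\mathbb E[D\mid X])^2$.

*Proof.* (a) The Gaussian Poincaré inequality in $L^q$ [20] bounds $\|h-\mathbb Eh\|_q$ by a constant times the $L^q$ norm of the gradient. Here $\|\nabla_Uh\|^2\le C\sum_j(\partial_jh)^2$. Minkowski's inequality gives
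$$\|h-\mathbb Eh\|_q^2\le C\sum_j\|\partial_jh\|_q^2. \tag{6}$$
Since $\sum_j[\partial_jh]^2\le m[h]^2$, induction on the degree proves the first claim.

The map from monomial coefficients to $(\mathbb E\partial_Sh)_{|S|\le m}$ is block triangular in $|S|$. Its diagonal blocks are identities and its entries are bounded by one. It is therefore invertible, with an inverse of polynomial size.

(b) We induct on the larger degree $d$ of $h$ and $h'$. The case $d=0$ is clear. For $|S|=d$, let $c_S,c_S'$ be their coefficients, and put $\vartheta^2=\sum_{|S|=d}(c_S^2+c_S'^2)$.

The function $g$ is not a polynomial, so $\gamma_k\ne0$ for arbitrarily large $k$. For such a $k$, define
$$I_S=\prod_{j\in S}H_k(z_j),\qquad W=\sum_{|S|=d}(c_S+\ell c'_S)I_S .$$
Suppose $|S'|\le d$ and $S'\ne S$, and pick $j\in S\setminus S'$. The multiple correlation of $z_j$ with $\ell$ and the other variables indexed by $S\cup S'$ is $O(p^{-1/3})$. Mehler's formula then gives, for $i=0,1,2$,
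$$\mathbb E[\ell^iI_St_{S'}]=O(p^{-k/3}),\qquad\mathbb E[\ell^iI_SI_{S'}]=O(p^{-k/3}).$$
On the diagonal, $\mathbb E[\ell^iI_St_S]=\gamma_k^d\,\mathbb EZ^i+o(1)$ uniformly in $S$.

Choose $k$ large enough, depending on $m$, to absorb the number of terms and the coefficient bound in (a). Then $\|W\|_2\le C\vartheta$, and
$$|\mathbb E[W(h+\ell h')]|\ge\vartheta^2/C-o(1)\,\vartheta\,([h]+[h']).$$
It follows that $\vartheta\le C\|h+\ell h'\|_2+o(1)([h]+[h'])$.

Let $h_d$ be the polynomial with $\mathbb E\partial_Sh_d=c_S$ for $|S|=d$ and all other mean derivatives zero. Define $h_d'$ likewise. By (a), $\|h_d+\ell h_d'\|_2\le C\vartheta$. Apply the induction hypothesis to $h-h_d$ and $h'-h_d'$, which have smaller degree, and absorb the $o(1)$ term.

(c) Let $G=h+\ell h'$. Parts (a) and (b) give $\|G\|_8\le C\|G\|_2$ and $\|h\|_2+\|h'\|_2\le C\|G\|_2$. The claim follows from Hölder's inequality:
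$$\mathbb EG^2\le\Big(\mathbb E\frac{|G|}{1+|\ell|}\Big)^{2/3}\big(\mathbb E[G^4(1+|\ell|)^2]\big)^{1/3}.$$

(d) Expanding $h(X)$ around $t$ and using (a) and (b),
$$\mathbb Eh(X)^2=\sum_S\mathbb E\Big[(\partial_Sh)^2\prod_{j\in S}(1-t_j^2)\Big]\le C[h]^2\le C\|h\|_2^2 .$$
Now use $\mathbb E[D\,h(t)]=\mathbb E\big[\mathbb E[D\mid X]\,h(X)\big]$ and Cauchy–Schwarz. ∎

**Lemma 6.** On $\mathcal E$, every square integrable function $D$ of $U$ that is orthogonal to $\mathcal M_m$ satisfies
$$\mathbb E\big|\mathbb E[D\mid\tilde X]\big|\le C\|D\|_2\,(p\rho^{m+1})^{1/2}.$$

*Proof.* The left side equals $\mathbb E[Dh]$, where $h=\mathbb E[H(\tilde X)\mid U]$ for some $|H|\le1$. The function $h$ is multilinear in $t$.

Given $U$, the scores $\tilde X_j/(1+\tilde X_jt_j)$ are independent and centered, with variances $\rho/(1-t_j^2)$. The derivative $\partial_Sh$ is the conditional mean of $H$ times the product of the scores in $S$. Bessel's inequality therefore gives
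$$\sum_S(\partial_Sh)^2\prod_{j\in S}\frac{1-t_j^2}\rho\le1 .$$
Since $(1-t_j^2)^{-1}\le e^{s|z_j|}$,
$$\sum_{|S|=m+1}\|\partial_Sh\|_2^2\le\rho^{m+1}\sum_j\mathbb Ee^{(m+1)s|z_j|}\le Cp\rho^{m+1}.$$

Subtract from $h$ the member of $\mathcal M_m$ that has the same mean derivatives up to order $m$. This changes neither $\mathbb E[Dh]$ nor the derivatives of order $m+1$. Applying (6) with $q=2$ a total of $m+1$ times bounds the squared norm of the difference by $Cp\rho^{m+1}$. ∎

**Lemma 7.** Let $\mathcal M$ be a finite dimensional space of bounded functions of $U$ that satisfies (5), with projection $\Pi$. Let $c>0$, and suppose functions $(D_y)_{y\in\mathbb Z}$ of $U$ satisfy
$$\sum_y(y-\ell)D_y=-c,\qquad\sum_y|D_y|\le B,\qquad\mathbb E\sum_yy^2|D_y|\le B .$$
Suppose also that $\Delta=\Lambda\sum_y(1+|y|)^4\|\Pi D_y\|_2$ is finite.

Then there are two laws in $\mathcal P$ whose ATEs differ by at least a universal multiple of $c/(B+\Delta)$. The total variation distance between their laws of $(\tilde X,T,Y)$ is $\sum_y\mathbb E|\mathbb E[d_y\mid\tilde X]|$, for functions $d_y\perp\mathcal M$ with $\sum_y\|d_y\|_2\le2$.

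*Proof.* **Exact orthogonality.** By (5) and the Hahn–Banach theorem, there are functions $\pi_y$ such that, for all $h,h'\in\mathcal M$,
$$\mathbb E[\pi_y(h+\ell h')]=\mathbb E[D_y(h+yh')],\qquad|\pi_y|\le\frac{\Lambda(1+|y|)\|\Pi D_y\|_2}{1+|\ell|}.$$
Thus $D_y-\pi_y$ and $(y-\ell)\pi_y$ are orthogonal to $\mathcal M$. So is
$$\tilde D_y=D_y-(y+1-\ell)\pi_y+(y-1-\ell)\pi_{y-1}.$$
The added terms cancel in $\sum_y(y-\ell)\tilde D_y$, which remains $-c$. They also satisfy $\sum_y(1+y^2)\|\tilde D_y-D_y\|_\infty\le3\Delta$.

Put $d_y=\tilde D_y/(2B+6\Delta)$, $c'=c/(2B+6\Delta)$ and $\psi=\sum_yd_y$. Then
$$\sum_y|d_y|\le\tfrac12,\qquad\mathbb E\sum_yy^2|d_y|\le\tfrac12,\qquad\sum_yy\,d_y=\ell\psi-c' .$$
These relations give $c'\le1$. Cauchy–Schwarz with weights $1+y^2$ gives $\sum_y\|d_y\|_2\le2$.

**The two laws.** Let $\Xi_U$ be the probability law that has mass $|d_y|$ at each integer $y$ and its remaining mass at one point, chosen so that its mean is $\ell-c'\psi$. The remaining mass is at least $1/2$. Hence the second moment of $\Xi_U$, averaged over $U$, is bounded by a universal constant.

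Regard $d=(d_y)$ as a signed measure on $\mathbb Z$. For $\theta,\varsigma\in\{\pm1\}$, define
$$\mathbb P_\theta(2T-1=\varsigma,\ Y\in\cdot\mid U)=\tfrac12(\Xi_U+\theta\varsigma\,d).$$
This measure is nonnegative. Its mass is $(1+\theta\varsigma\psi)/2\in[1/4,3/4]$, and its first moment is
$$\tfrac12\big(\ell-c'\psi+\theta\varsigma(\ell\psi-c')\big)=\tfrac12(1+\theta\varsigma\psi)(\ell-\theta\varsigma c').$$
Hence $\mathbb E_\theta[Y\mid U,T]=\ell-\theta c'(2T-1)$, and the ATE is $-2\theta c'$. Dividing $Y$ by a universal constant puts both laws in $\mathcal P$. Their difference is $\varsigma d$, which gives the stated total variation distance. ∎

### A.3 Proofs for the examples

*Proof of Proposition 1.* Fix $\omega$, and let $\varphi(Z)=g(\omega+\sqrt vZ)$ and $x=s^2v$. Since $g'>0$ and $g''=-sgg'$, we have $|\varphi''|\le\sqrt x\,\varphi'$.

For standard normals $Z,Z_u$ with correlation $u$, put $k(u)=\mathbb E[\varphi'(Z)\varphi'(Z_u)]$. Gaussian interpolation gives
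$$k'(u)=\mathbb E[\varphi''(Z)\varphi''(Z_u)]\le xk(u),\qquad\operatorname{Var}\varphi(Z)=\int_0^1k(u)\,du .$$
Therefore
$$\operatorname{Corr}^2(Z,\varphi(Z))=\frac{k(0)}{\int_0^1k}\ge\frac x{e^x-1}\ge1-\frac x2 .$$
The first bound shows that $\delta_*$ is finite. The second gives $\kappa(v)\ge1-v$ when $s^2\le2$. Since $\kappa\le1$ implies $\delta_*\ge1$, we get $\delta_*=1$ in that case.

As $v\to0$, we have $k'/k=x(g(\omega)^2+o(1))$, uniformly in $u$ and locally uniformly in $\omega$. Dominated convergence gives
$$\kappa(v)=1-\tfrac12vs^2\,\mathbb Eg(Z)^2+o(v).$$
For $s\ge3$, $s^2\mathbb Eg(Z)^2\ge9\tanh^2(0.9)\,\mathbb P(|Z|\ge0.6)>2$. So $\kappa(v)<1-v$ for small $v$, and $\delta_*>1$.

Finally, as $s\to\infty$ with $v$ fixed, $\kappa(v)$ tends to $\mathbb E\operatorname{Corr}^2(z,\operatorname{sign}z\mid\omega)$. This limit tends to zero as $v\to0$, because $|\omega|/\sqrt v\to\infty$ in probability. Hence $\delta_*\to\infty$. ∎

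*Proof of Proposition 2, and of Theorem 2(b) for $\delta<1$.* Let $\ell=U_1$ and $\mathcal M=\operatorname{span}\{g(\ell)^i:0\le i\le d\}$. The function $\operatorname{artanh}$ is not rational, so $h+\ell h'=0$ forces $h=h'=0$ in $\mathcal M$. Equivalence of norms then gives (5) with $\Lambda=\Lambda(d,s)$.

Apply Lemma 7 in the single variable $\ell$, with $D_0=1$, $D_1=-1$, all other $D_y=0$, $c=1$ and $B=2$. The likelihood of any value of $X$ is a member of $\mathcal M$ times a function independent of $\ell$. Thus $\mathbb E[d_y\mid X]=0$, and the two observed laws coincide. This proves Proposition 2.

If $p<r$, choose a unit vector $\alpha$ orthogonal to all the rows of $A$. The same argument with $\ell=\alpha^\top U$ and $d=0$ gives identical observed laws whose ATEs differ by a universal constant. This holds for every $N$ and every $\nu\ge0$. ∎
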